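# Connected Sets and Range Consistency for the Extended Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended global cardinality constraint (extended-*gcc*) gives each value an arbitrary set of allowed cardinalities, and is NP-hard to make domain consistent. We ask which relaxations of the variable domains make it tractable when the cardinality sets are kept exactly. We enforce domain consistency in $N\cdot\mathrm{poly}(n,d)$ steps, where $n$ is the number of variables, $d$ the number of values, and $N$ the number of sets that are singletons or unions of a connected family of domains. Range consistency is therefore polynomial. It remains so for every hereditary notion of interval that is closed under overlapping unions and does not allow all domains. For arbitrary domains we obtain $2^d\,\mathrm{poly}(n,d)$ steps, improving a doubly exponential bound. We also prove that satisfiability remains NP-complete when $O(d)$ Hall inequalities imply all the others.

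## 1 Introduction

When a global constraint is too hard to filter completely, a solver usually relaxes each domain to an interval and filters the relaxed problem. In this paper we study this approach for the extended-*gcc*, which requires the number of variables assigned to each value $v$ to belong to a set $K(v)$. The constraint can express that a shift is either closed or fully staffed, or that a machine only runs complete batches.

Régin [17] enforces domain consistency in polynomial time when every $K(v)$ is an interval, and Katriel and Thiel [11] enforce bounds consistency in that setting. Quimper et al. [16] give faster algorithms for domain and range consistency on the ordinary *gcc*, and prove that domain consistency is NP-hard on the extended-*gcc*. Their range consistency algorithm relies on Hall sets being made of intervals, whereas their reduction uses scattered domains. This raises a question that they do not consider. *Is range consistency tractable on the extended-gcc, and if so, how far can the notion of an interval be stretched?*

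Several tractable cases of the extended-*gcc* are known. Cornuéjols [6] allows gaps of length one in the sets $K(v)$, Bessiere et al. [2] bound the number of holes, and Samer and Szeider [18] bound the treewidth of the value graph. Gutin et al. [9] decide satisfiability in $2^{d^2}(d+1)^{d2^d+d}\,\mathrm{poly}(n,d)$ steps. For intervals on a line, the closest results are dynamic programs based on an earliest-deadline order. They are due to Even et al. [8] for capacitated stabbing, Betzler et al. [3] for Monroe's voting rule, and Lawler [12] for preemptive scheduling. These programs treat particular cardinality sets and depend on the linear order.

We give an algorithm that needs no linear structure on the domains. Up to a polynomial factor, its running time is the number of connected sets of values (Theorem 1). This improves the bound of Gutin et al. to $2^d\,\mathrm{poly}(n,d)$. For interval domains, a randomized version enforces range consistency in $\tilde O(n^2d^3)$ steps (Theorem 2). We then show that a hereditary notion of interval, closed under overlapping unions, is tractable as soon as it restricts the domains at all (Theorem 3). Finally, we prove two hardness results that limit further generalization (Theorems 4 and 5).

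## 2 Problem Definition

An instance has variables $x_1,\dots,x_n$, values $D=[1,d]$, non-empty domains $dom(x_i)\subseteq D$, and sets $K(v)\subseteq[0,n]$. An *assignment* gives each variable a value from its domain. Its *cardinality vector* $y$ records the number $y_v$ of variables assigned to each $v$. It is a *solution* if $y_v\in K(v)$ for all $v$. A value that lies in no domain can be discarded after checking that $0\in K(v)$.

**Definition 1 (Consistency).** *A value $v\in dom(x_i)$ has a* support *if some solution has $x_i=v$. A cardinality $k\in K(v)$ has a support if some solution has $y_v=k$. The constraint is* domain consistent *if every value in every domain has a support. It is* range consistent *if each of these values has a support once every domain is replaced by the smallest interval containing it. The sets $K(v)$ are never relaxed.*

As in [16], $C(S)$ is the number of variables whose domain is contained in $S$, and $I(S)$ is the number whose domain intersects $S$. We write $y(S)=\sum_{v\in S}y_v$, and use $A-j$ and $A+j$ for removing and adding one element. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $d$.

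It is convenient to treat variables and values symmetrically. Consider *points* $V=[1,p]$ and non-empty *edges* $E_1,\dots,E_q\subseteq V$, with repetitions allowed. Give each point a capacity $y_v$ and each edge a demand $z_e$, both non-negative integers. The *slack* of $S\subseteq V$ is

$$\sigma(S)=y(S)-\sum_{e:\,E_e\subseteq S}z_e .$$

We have $\sigma(\emptyset)=0$. Checking each edge separately shows that $\sigma$ is submodular:

$$\sigma(S\cap T)+\sigma(S\cup T)\le\sigma(S)+\sigma(T). \tag{1}$$

Hall's theorem, applied to $z_e$ copies of each edge and $y_v$ copies of each point, gives the following.

**Lemma 1 ([10]).** *The demand of each edge can be split integrally among its points so that every point $v$ receives exactly $y_v$ if and only if $\sigma(V)=0$ and $\sigma(S)\ge0$ for all $S\subseteq V$.*

The extended-*gcc* fits this setting in two ways.

- **Value view.** The points are the values, with capacities chosen in $K(v)$. The edges are the domains, with demand 1. The conditions $\sigma(S)\ge 0$ are the *Hall inequalities* $y(S)\ge C(S)$.
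- **Variable view.** The points are the variables, with capacity 1. Each value $v$ gives an edge $\{i: v\in dom(x_i)\}$, with demand chosen in $K(v)$.

**Definition 2 (Connected Set).** *The* components *of $A\subseteq V$ are the connected components of the hypergraph formed by $A$ and the edges entirely contained in $A$. A set is* connected *if it has exactly one component. We denote by $N$ the number of connected sets in the value view, and by $N^*$ their number in the variable view.*

Every component is itself a connected set.

**Lemma 2.** *The connected sets are exactly the sets obtained from a singleton by repeatedly taking the union with an edge that intersects the current set. They can be listed in $O(pq)$ steps per set.*

*Proof.* Each such union preserves connectivity. Conversely, if $A$ is connected and $\emptyset\ne S\subsetneq A$, then some edge contained in $A$ meets both $S$ and $A\setminus S$. Any singleton of $A$ can thus be grown into $A$. To list the sets, we try every edge on every set found and detect duplicates with a trie. □

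## 3 Domain Consistency

We count the cardinality vectors of the solutions by inclusion-exclusion. The identity that we use is related to the Brianchon–Gram relation, with which Derksen and Fink [7] decompose polymatroid polytopes into signed cones. Li and Shao [13] also handle violated interval inequalities in lattice-point generating functions, in their work on Ehrhart positivity. We evaluate our sum one point at a time, as in Yates's algorithm [23]. We store it only on connected sets, as Björklund et al. [4] do for the Tutte polynomial. The separation of a series into its negative and non-negative parts follows the Wiener–Hopf method for random walks [21].

### 3.1 A Cancellation Lemma

A *state* on $A\subseteq V$ chooses $y_v\in[0,n]$ for each $v\in A$ and $z_e\in[0,n]$ for each edge contained in $A$. It determines the slack of every subset of $A$. For $B\subseteq A$, let $\chi(B)=1$ if all subsets of $B$ have non-negative slack, and $\chi(B)=0$ otherwise.

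**Lemma 3.** *If $A\neq\emptyset$, every state on $A$ with $\sigma(A)\ge0$ satisfies*

$$\sum_{T\subseteq A}(-1)^{|T|}\chi(A\setminus T)=0 .$$

*Proof.* Since $\sigma(\emptyset)\le\sigma(A)$, the minimum of $\sigma$ over the subsets of $A$ is attained by some $M\ne A$. Fix $v\in A\setminus M$. By (1), every $S\subseteq A$ satisfies

$$\sigma(S\cap M)\le\sigma(S)+\sigma(M)-\sigma(S\cup M)\le\sigma(S).$$

Let $B\subseteq A-v$. If $S\subseteq B+v$ has negative slack, then so does $S\cap M$, which is a subset of $B$. Hence $\chi(B+v)=\chi(B)$. These two terms have opposite signs, so the sum cancels in pairs. □

The point $v$ depends on the state, but the algorithm never has to find it. It only needs the sign of $\sigma(A)$, which a generating function can record.

### 3.2 Counting the Cardinality Vectors

Fix weights $g_v(k)$ and $h_e(k)$ in a commutative ring, for $k\in[0,n]$. The weight $w(s)$ of a state $s$ on $A$ is the product of the $g_v(y_v)$ over $v\in A$ and the $h_e(z_e)$ over $E_e\subseteq A$. For $0\le j\le p$, define the Laurent polynomial

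$$Z_j(A)=\sum_{s\text{ on }A} w(s)\,t^{\sigma(A)}\sum_{T\subseteq A\cap[1,j]}(-1)^{|T|}\chi(A\setminus T),$$

where $\sigma$ and $\chi$ are those of $s$. In particular, $Z_j(\emptyset)=1$. Let $\Phi$ be the coefficient of $t^0$ in $Z_0(V)$. This is the total weight of the states that satisfy the conditions of Lemma 1.

**Lemma 4.** *If $A$ has components $A_1,\dots,A_r$, then $Z_j(A)=\prod_i Z_j(A_i)$ for every $j$.*

*Proof.* An edge contained in $A$ lies in exactly one component. A state on $A$ therefore consists of one independently chosen state on each $A_i$, and its weight is the product of theirs. For $S\subseteq A$ we have $\sigma(S)=\sum_i\sigma(S\cap A_i)$, which gives $\chi(B)=\prod_i\chi(B\cap A_i)$. The sum over $T$ also factors into sums over the sets $T\cap A_i$. □

For $j\in A$, let

$$G_j=\sum_k g_j(k)t^k,\qquad H_e=\sum_k h_e(k)t^{-k},\qquad L_j(A)=G_j\prod_{e:\ j\in E_e\subseteq A}H_e .$$

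We write $[P]_{\ge0}$ for the sum of the terms of $P$ with non-negative exponent.

**Lemma 5.** *Let $A\ne\emptyset$ and $1\le j\le p$. If $j\notin A$, then $Z_j(A)=Z_{j-1}(A)$. If $j\in A$, then*

$$Z_j(A)=Z_{j-1}(A)-L_j(A)\,Z_{j-1}(A-j). \tag{2}$$

*Moreover, $Z_p(A)$ has only negative exponents, and*

$$Z_0(A)=\Big[\sum_{j\in A}L_j(A)\,Z_{j-1}(A-j)\Big]_{\ge0}. \tag{3}$$

*Proof.* The case $j\notin A$ follows from the definition. Let $j\in A$. The terms of $Z_j(A)$ with $j\notin T$ sum to $Z_{j-1}(A)$. In the terms with $j\in T$, the factor $\chi(A\setminus T)$ depends only on the state induced on $A-j$. The remaining choices are $y_j$ and the demands of the edges with $j\in E_e\subseteq A$. The difference $\sigma(A)-\sigma(A-j)$ is $y_j$ minus these demands, so summing over these choices gives the factor $L_j(A)$. Removing $j$ from $T$ changes the sign. This proves (2).

Summing (2) over $j\in A$ gives

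$$Z_0(A)-Z_p(A)=\sum_{j\in A}L_j(A)\,Z_{j-1}(A-j). \tag{4}$$

All exponents of $Z_0(A)$ are non-negative, because $\chi(A)=1$ implies $\sigma(A)\ge0$. All exponents of $Z_p(A)$ are negative by Lemma 3. This proves (3). □

Lemmas 4 and 5 express the polynomials of a connected set through those of smaller connected sets. Algorithm 1 is therefore correct by induction on $|A|$.

```
for each connected set A, in non-decreasing order of size, do
    for j ∈ A do
        P_j ← L_j(A) · ∏ { Z_{j−1}(B) : B is a component of A − j }
    Z_0(A) ← the terms of Σ_{j∈A} P_j with non-negative exponent
    for j ← 1 to p do
        if j ∈ A then Z_j(A) ← Z_{j−1}(A) − P_j
        else Z_j(A) ← Z_{j−1}(A)
return the coefficient of t^0 in ∏ { Z_0(B) : B is a component of V }
```
**Algorithm 1:** Computes $\Phi$.

Each connected set requires $O(p(p+q))$ operations on polynomials whose exponents lie in $[-qn,pn]$. If all weights are the integers 0 or 1, every coefficient has absolute value at most $p\,2^p(n+1)^{p+q}$. The number of bit operations per connected set is then polynomial in $n$, $p$ and $q$.

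### 3.3 Pruning the Domains and the Cardinalities

**Theorem 1.** *For any extended-gcc, one can count the distinct cardinality vectors of the solutions, enforce domain consistency, and remove all unsupported cardinalities in $\min(N,N^*)\cdot\mathrm{poly}(n,d)$ deterministic steps.*

*Proof.* We run the enumeration of Lemma 2 in both views, alternately processing one set from each, and keep the view that finishes first. We give weight 1 to each allowed capacity or demand and weight 0 to the others. By Lemma 1, $\Phi$ is the required count.

A cardinality $k\in K(v)$ has a support if and only if the count is non-zero when $K(v)$ is replaced by $\{k\}$. To test $x_i=v$, we change the demand or capacity of $x_i$ from 1 to 0 and replace $K(v)$ by $\{k-1: k\in K(v),\ k\ge1\}$. The new count is non-zero if and only if the other variables can complete $x_i=v$ to a solution. These $O(nd)$ tests only change weights, so they all use the same connected sets. Removing unsupported values destroys no solution, so one round of tests suffices. □

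For instance, $N^*=O(n^2)$ if each value is available to a range of consecutive variables. In every instance $N<2^d$, which gives the first part of the next corollary. Its second part concerns the more general problem of Gutin et al. [9], for which their bound is also doubly exponential.

**Corollary 1.** *Domain consistency can be enforced on any extended-gcc in $2^d\,\mathrm{poly}(n,d)$ steps. The same bound suffices to decide whether a bipartite graph with sides $U$ and $D$, where $|U|=n$, has a spanning subgraph in which each $u\in U$ has a prescribed degree $r_u$ and each $v\in D$ has a degree in $K(v)$.*

*Proof.* For the second part, let $\Gamma(u)$ be the neighbourhood of $u$. We may assume that $0\le r_u\le|\Gamma(u)|$. Define

$$C'(S)=\sum_{u\in U}\max\big(0,\ r_u-|\Gamma(u)\setminus S|\big).$$

Consider the network with capacity $r_u$ from the source to $u$, capacity 1 on the edges of the graph, and capacity $y_v$ from $v$ to the sink. The smallest cut whose source side meets $D$ in $S$ has capacity $y(S)+\sum_u r_u-C'(S)$. Hence $y$ is the degree vector on $D$ of a subgraph with degrees $r_u$ on $U$ if and only if $y(D)=C'(D)$ and $y(S)\ge C'(S)$ for all $S$.

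Each term of $C'$ is a convex function of $|S\cap\Gamma(u)|$. Thus $\sigma(S)=y(S)-C'(S)$ satisfies (1) and $\sigma(\emptyset)=0$, which is all that Lemma 3 uses. Let states consist of capacities only. The proof of Lemma 5 then applies with $L_j(A)=G_j\,t^{C'(A-j)-C'(A)}$. We evaluate (2) and (3) on all subsets of $D$, so Lemma 4 is not needed. □

## 4 Range Consistency

### 4.1 Intervals on a Line

If all domains are intervals, then so are all connected sets of values, and Theorem 1 gives a polynomial algorithm. We now derive a sharper bound.

In the value view, $H_e=t^{-1}$ and $L_j(A)=G_j\,t^{C(A-j)-C(A)}$. For any interval $A=[a,b]$, let

$$F[a,b]=t^{C(A)}Z_0(A),\qquad W[a,b]=t^{C(A)}Z_d(A).$$

These are ordinary polynomials, in which the exponent records $y(A)$. Both equal 1 for an empty interval. No domain contained in $A-j$ meets both sides of $j$. Therefore $C(A-j)=C([a,j-1])+C([j+1,b])$, and Lemma 4 gives $Z_{j-1}(A-j)=Z_d([a,j-1])\,Z_0([j+1,b])$. Equation (4) becomes

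$$F[a,b]-W[a,b]=\sum_{j=a}^{b}W[a,j-1]\;G_j\;F[j+1,b]. \tag{5}$$

The terms of degree at least $C([a,b])$ form $F[a,b]$, and the others form $-W[a,b]$. Finally, $\Phi$ is the coefficient of $t^n$ in $F[1,d]$.

*Example 1.* Let the domains be $[1,1]$, $[1,2]$, $[2,3]$, $[2,3]$, and let $K(v)=\{0,2\}$ for all $v$. Every $G_j$ equals $G=1+t^2$. We find $W[1,1]=-1$, $W[1,2]=0$, $F[3,3]=G$ and $F[2,3]=2t^2+t^4$. For $[1,3]$, the right side of (5) is

$$G\,(2t^2+t^4)-G^2=-1+2t^4+t^6 .$$

The coefficient of $t^4$ counts the vectors $(2,2,0)$ and $(2,0,2)$. Both force $x_2=1$. This pruning is lost if each $K(v)$ is relaxed to $[0,2]$.

We use three standard facts.

- Polynomials of degree $n$ over any commutative ring can be multiplied with $\tilde O(n)$ ring operations and no division [5].
- An arithmetic circuit can be extended, at a constant factor in size, to compute all partial derivatives of its output [1]. A division-free circuit remains so.
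- A non-zero polynomial of total degree at most $d$ over a field with $Q$ elements vanishes at a uniformly random point with probability at most $d/Q$ [20].

**Theorem 2.** *Suppose that all domains are intervals. For any fixed $c>0$, a randomized algorithm with error probability at most $(nd)^{-c}$ removes all unsupported cardinalities in $\tilde O(nd^3)$ steps and enforces range consistency in $\tilde O(n^2d^3)$ steps. Both tasks can be performed deterministically with an additional factor $d$.*

*Proof.* Treat the weights $g_v(k)$ as indeterminates. Evaluating (5) modulo $t^{n+1}$ gives a division-free circuit of size $\tilde O(nd^3)$ for

$$\Phi=\sum_y\prod_v g_v(y_v),$$

where $y$ ranges over the cardinality vectors of all assignments. We extend it to compute every $\partial\Phi/\partial g_v(k)$, and then substitute $g_u(l)=0$ whenever $l\notin K(u)$. The derivative has one monomial, with coefficient 1, for each cardinality vector with $y_v=k$ and $y_u\in K(u)$ for all $u\ne v$. Hence $k\in K(v)$ has a support if and only if this derivative is non-zero.

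For each $i$, we build the same circuit for the instance without $x_i$ and call its output $\Phi_i$. A value $v\in dom(x_i)$ has a support if and only if $\partial\Phi_i/\partial g_v(k-1)$ is non-zero, after the same substitution, for some positive $k\in K(v)$. Removing the other values gives domain consistency, and hence range consistency.

At most $(n+1)^2d$ polynomials are tested. We evaluate them at random points of a field of polynomial size with at least $(n+1)^2d^2(nd)^c$ elements, and apply the union bound. For the deterministic version, we set the remaining indeterminates to 1. Every tested quantity is then an integer in $[0,(n+1)^d]$, positive exactly when the polynomial is non-zero. We compute modulo the least power of two above this range, at a cost of $\tilde O(d)$ steps per operation. □

If the domains have holes, we apply Theorem 2 to their enclosing intervals and repeat whenever a bound moves. Every round except the last removes a value, so $O(nd)$ rounds suffice.

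### 4.2 Other Notions of Interval

The fact that connected sets are intervals rests on a single property: two overlapping intervals have an interval as their union. We now take this property as a definition. The resulting families are known in combinatorics as building sets [15].

**Definition 3 (Interval System).** *An* interval system *on $D$ is a family of non-empty subsets that contains $D$, all singletons, and the union of any two intersecting members. It is* full *if it contains all non-empty subsets. Its* restriction *to a non-empty $T\subseteq D$ consists of the non-empty intersections of its members with $T$. Its* dimension *is the largest size of a set on which the restriction is full. A class of systems is* hereditary *if it is closed under restriction and under renaming of values.*

Besides the intervals of a line, examples include:

- the arcs of a cycle, as in a cyclic roster;
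- the subtrees of a tree with at most $k$ leaves;
- the intervals of a line, together with all unions of intervals that each contain one of $k$ distinguished values;
- the singletons, together with the non-empty sets that omit at most $k$ values.

For fixed $k$, each of these systems has polynomially many members.

An instance has *domains from* a class $\mathcal C$ if some system of $\mathcal C$ on $D$ contains all its domains. Relaxing each domain to a chosen member of such a system, and filtering the relaxed instance, is the corresponding form of range consistency.

**Theorem 3.** *Let $\mathcal C$ be a fixed hereditary class of interval systems. If $\mathcal C$ contains the full system on every finite set, then satisfiability of the extended-gcc with domains from $\mathcal C$ is NP-complete. Otherwise, domain consistency on these instances can be enforced in polynomial time, even if the system is not given.*

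*Proof.* In the first case every instance is allowed, and NP-completeness is proved in [16].

In the second case, $\mathcal C$ omits the full system on $k+1$ values for some $k$. By heredity, no $\mathcal I\in\mathcal C$ has a full restriction to $k+1$ values. The Sauer–Shelah lemma [19] states that a family of more than $\sum_{j\le k}\binom dj$ subsets of $D$ induces all subsets of some set of size $k+1$. Hence $|\mathcal I|=O(d^k)$. If $\mathcal I$ contains the domains, then it contains every connected set by Lemma 2. Thus $N=O(d^k)$ and Theorem 1 applies. □

## 5 Hardness Results

### 5.1 Dependence on the Dimension

The exponent in Theorem 3 grows with the dimension. We show that this cannot be avoided unless FPT = W[1].

Consider a graph whose vertices are partitioned into classes $V_1,\dots,V_k$, where $k\ge2$ and each class has at least two vertices. Deciding whether it has a clique with one vertex per class is W[1]-hard with parameter $k$ [14]. We take the vertices as values. For each non-adjacent pair $a\in V_i$, $b\in V_j$ with $i<j$, we create a variable with domain $(V_i-a)\cup(V_j-b)$. Let $M$ be one more than the number of these variables. We add $M$ variables with domain $V_i$ for each $i$, and set $K(v)=\{0\}\cup[M,n]$ for all $v$.

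Each class receives between $M$ and $2M-1$ variables, so a solution uses exactly one of its values. The variable of a pair $a,b$ has a used value in its domain if and only if $a$ and $b$ are not both used. The used values therefore form a clique. Conversely, given such a clique, assigning every variable to a clique vertex in its domain gives a solution.

Let $\mathcal I$ consist of the singletons and the non-empty sets that, for each class, either avoid the class or omit at most one of its values. This is an interval system containing all the domains. Suppose that $T$ contains three values $a,b,c$ of one class and any fourth value $e$. No member of $\mathcal I$ meets $T$ in exactly $\{a,e\}$, so the restriction to $T$ is not full. The dimension is thus at most $\max(3,2k)=2k$, and we obtain the following.

**Theorem 4.** *Satisfiability of the extended-gcc is W[1]-hard when parameterized by the dimension of an interval system containing the domains.*

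### 5.2 NP-Completeness with Few Hall Inequalities

The Hall inequality of a set is the sum of those of its components. The $N$ connected sets therefore give a complete list of inequalities, though possibly a redundant one. One might hope to replace $N$ in Theorem 1 by the length of the shortest complete list. We rule this out, unless P = NP, by modifying the reduction of Quimper et al. [16].

SAT is NP-complete when each clause has at most three literals and each Boolean variable occurs at most three times [22]. After eliminating pure literals and negating variables where needed, each Boolean variable has one negative occurrence and one or two positive occurrences.

We create a value $c$ for each clause, a value $o$ for each occurrence, and one more value $r$. Let $O_c$ be the occurrences in clause $c$, let $O_u$ be the occurrences of Boolean variable $u$, and let $R$ consist of $r$ and the clause values. Each $o\in O_c$ gives a variable with domain $\{o,c\}$. Each $u$ gives two variables with domain $O_u\cup R$. The cardinality sets are

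$$K(r)=[0,n],\qquad K(c)=[0,|O_c|-1],\qquad K(o)=\begin{cases}\{0,2\}&\text{if $o$ is positive,}\\ \{0,3\}&\text{if $o$ is negative.}\end{cases}$$

Given a satisfying truth assignment, we send the variable of an occurrence $o$ to $o$ if its literal is true, and to its clause otherwise. If $u$ is false, both variables of $u$ go to its negative occurrence. If $u$ is true, one goes to each positive occurrence and any remaining one goes to $r$. All cardinalities are allowed, so this is a solution.

Conversely, consider a solution. Each clause $c$ has an occurrence with non-zero cardinality, since otherwise $c$ would receive at least $|O_c|$ variables. A positive and a negative occurrence of the same $u$ cannot both have non-zero cardinality. They would need five variables, and only four domains meet them. Making these occurrences true therefore satisfies the formula.

Now list the Hall inequalities of $\{r\}$, of the subsets of each $O_c+c$, and of the complements of the subsets of each $O_u$. There are $O(d)$ of them. Let $y$ be a real vector that satisfies them and has $y(D)=n$, and let $S\subseteq D$.

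- If $R\not\subseteq S$, the only domains contained in $S$ have the form $\{o,c\}$. The inequality of $S$ is then the sum of those of $S\cap\{r\}$ and of the sets $S\cap(O_c+c)$.
- If $R\subseteq S$, then $T=D\setminus S$ is a set of occurrences, and the inequality of $S$ is equivalent to $y(T)\le I(T)$. Each domain meets only one set $O_u$, so $I(T)=\sum_u I(T\cap O_u)$. The inequality is the sum of the inequalities $y(T\cap O_u)\le I(T\cap O_u)$, each of which is equivalent to a listed one.

This proves the following.

**Theorem 5.** *Satisfiability of the extended-gcc is NP-complete even when the input includes $O(d)$ Hall inequalities that, together with $y(D)=n$, imply all the others.*

## 6 Conclusions

Arbitrary cardinality sets can be filtered exactly in time proportional to the number of connected sets, up to a polynomial factor. This makes range consistency on the extended-*gcc* polynomial, both on a line and in every hereditary class of interval systems that restricts the domains. It also gives a singly exponential algorithm in the number of values. A short list of Hall inequalities alone is not enough for tractability, unless P = NP.
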